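# Interim Sampling Noise as an Instrument Against Time-Varying Unmeasured Confounding in Learn-As-you-GO (LAGO) Trials with Center-Specific Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Learn-As-you-GO (LAGO) trial, the intervention package is revised after each stage. Fixed center effects remove confounding by indication only when the confounders stay constant. This article lets unmeasured center characteristics change arbitrarily over time. Outcomes are assumed to lie in $[0,1]$ and to be conditionally i.i.d. within a center and stage. The package acts linearly on the mean, and sampling noise in one stage does not alter a center's prognosis for the next. Oscillating functions of a center's interim mean then serve as instruments. They give confidence sets with finite-sample coverage, without randomization or a model for the outcome distribution.

Suppose there are $N$ interim means of $m$ participants each, with $\log N\ll m=N^{o(1)}$. If the recommendation rule has jumps or kinks that involve all components and are reached by enough centers, the effects are estimated at rate $(m\log N)^{1/4}N^{-1/2}$ or $(m\log N)^{3/4}N^{-1/2}$, respectively. For two-stage trials with binary outcomes and a positive polynomial density of center success probabilities, the exact asymptotic minimax variance is derived. In such trials, consider any rule assigning one bounded integer dose that is constant near the extreme success rates. Observing the confounder then improves the rate by at most $(\log N)^{1/4}$, and this factor is sharp.

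*Keywords:* adaptive designs, implementation science, minimax efficiency, noise-induced randomization.

## 1 Introduction

Implementation trials often run for years, during which staffing, case mix and leadership change. A center in decline tends to have worse outcomes and to be given more support. Such confounding by indication varies over time, and much of it is never measured.

A LAGO trial proceeds in $K>1$ stages. After each stage, investigators recommend the cheapest multicomponent package that is estimated to reach an outcome goal. The recommendation can be tailored to each center, so that centers with poor interim results receive a stronger package.

Nevo et al. (2021) developed LAGO theory for binary outcomes, and Bing et al. (2025) treated continuous outcomes. Bui et al. (2026) added fixed center effects, which control for unmeasured characteristics that never change. They list time-varying confounders as an open extension. In the panel data literature, serially correlated time-varying confounders are usually taken to require an instrument from outside the model (Bonhomme, 2025).

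A tailored LAGO trial contains an instrument of its own. A center's interim mean is its true performance plus sampling noise, and the noise moves the next package. The noise cannot be observed. However, averaging over participants smooths every effect that a confounder can have on the distribution of the interim mean. It does not smooth the recommendation, which has a kink wherever a component reaches a dose limit and a jump wherever a dose is rounded.

Three results follow, under the sampling and mean assumptions of Section 2. First, Theorem 1 gives confidence sets that are valid for any number of centers and stages, any adaptation rule and any outcome distribution on $[0,1]$. Second, Theorems 2 and 3 give the rate for rules with jumps or kinks, and the exact efficiency bound for two-stage trials with binary outcomes. Third, Theorem 4 treats arbitrary integer dose rules in such binary trials and bounds the cost of not observing the confounder by $(\log N)^{1/4}$. The last two results need many interim means, more than logarithmically many participants in each, and enough centers where the rule changes.

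The closest earlier work is Eckles et al. (2025), who introduced noise-induced randomization for regression discontinuity designs. The idea of using noise in the running variable to balance a latent confounder is theirs, with precedents in Chay et al. (2005) and Lee (2008). They assume a threshold rule and a known noise distribution, such as the Gaussian or binomial. For Gaussian noise and a constant effect, they reach the parametric rate up to a logarithmic factor. Here the noise distribution is unknown and may depend on the confounders. To my knowledge, the exact efficiency bound and the result for arbitrary rules are also new.

Ordinary discontinuity and kink designs (Card et al., 2015) rely on smoothness, and honest intervals for them require a smoothness bound from the analyst (Armstrong and Kolesár, 2018). No such bound is used here. Logarithmic factors like ours also occur in estimating normal mixture densities (Kim, 2014).

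Section 2 gives the notation, assumptions and theorems, with outlines of the proofs. Section 3 applies them to the LAGO rule with a linear cost function. Section 4 discusses limitations. Appendices A–D contain the full proofs.

## 2 LAGO Notation and Assumptions

There are $J$ centers and $K$ stages, and each center enrolls $m$ new participants per stage. Let $Y_{ij}^{(k)}\in[0,1]$ be the outcome of participant $i$ in center $j$ and stage $k$, and let $\bar Y_j^{(k)}$ be the center's mean. Let $A_j^{(k)}\in\mathbb R^P$ be the package actually delivered. There are $N=J(K-1)$ pairs $(j,k)$ with $k<K$, and $\mathbb P_N$ denotes the average over them.

Let $\mathcal G_k$ be a $\sigma$-field containing the earlier data, the stage $k$ packages and any unmeasured center characteristics. Let $\mathcal H_k$ be generated by $\mathcal G_k$ and the stage $k$ outcomes, and suppose $\mathcal H_k\subset\mathcal G_{k+1}$.

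**Assumption 1 (Sampling).** Given $\mathcal G_k$, the stage $k$ outcomes are independent, and those of center $j$ have a common distribution $F_j^{(k)}$ on $[0,1]$.

The distributions $F_j^{(k)}$ are unknown and may depend on $\mathcal G_k$ in any way.

**Assumption 2 (Main Model and LAGO Assumption).** The effect $\beta\in\mathbb R^P$ satisfies $|\beta^\top A_j^{(k+1)}|\le1$. Put
$$V_j^{(k)}=\bar Y_j^{(k+1)}-\tfrac12-\beta^\top A_j^{(k+1)}.$$
Given $\mathcal H_k$, the $V_j^{(k)}$ are independent across centers. The prognosis $U_j^{(k)}=E(V_j^{(k)}\mid\mathcal H_k)$ is $\mathcal G_k$-measurable.

That is, chance in the stage $k$ outcomes affects the next mean only through the package. The constant $\frac12$ merely centers the outcome, and $|V_j^{(k)}|\le2$.

*Remark 1.* Replace $\gamma_j+\eta\,\mathbb 1[k=2]$ in the model of Bui et al. (2026) by an arbitrary exogenous array $\gamma_{jk}$, and put the whole array in $\mathcal G_1$. For outcomes in $[0,1]$ and new participants at each stage, Assumptions 1 and 2 then hold with $U_j^{(k)}=\gamma_{j,k+1}-\frac12$. The delivered package may depend on all earlier outcomes and on past, present and future values of $\gamma$.

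### 2.1 Nearly unbiased estimating equations and confidence sets for $\beta$

Let $m\ge3$. Fix $\delta\in(0,1/10]$, a working standard deviation $s>0$ and a frequency $\omega\in(0,m]$. Put $m'=2\lceil\delta m/2\rceil$. Omitting $j$ and $k$, define
$$\hat\sigma^2=\frac1{m'}\sum_{i=1}^{m'/2}(Y_{2i-1}-Y_{2i})^2,\qquad B=\mathbb 1[\hat\sigma^2\ge(1-\delta)s^2].$$
A *noise instrument* is a real-valued variable
$$\phi=B\int e^{\mathrm i\xi\bar Y}\,\nu(d\xi).\tag{2.1}$$
Here $\nu$ is a complex measure on $\{\omega\le|\xi|\le m\}$ with total variation at most 1. It may depend on data observed before the stage's outcomes. The screen $B$ discards centers with too little noise. Define
$$\epsilon=\exp(-4\delta^3s^4m)+\exp\Big\{-\frac{(1-2\delta)(m-m')s^2\omega^2}{2m^2}\Big(1-\frac{\omega^2}{12m^2}\Big)\Big\}.\tag{2.2}$$

**Theorem 1 (Validity).** Let Assumptions 1 and 2 hold.

(a) Every stage $k$ noise instrument satisfies $|E(\phi\mid\mathcal G_k)|\le\epsilon$ and $|E(\phi V\mid\mathcal G_k)|\le2\epsilon$.

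(b) Take $L$ noise instruments $\phi_{\ell j}^{(k)}$ for each pair $(j,k)$, with constants $\epsilon_1,\dots,\epsilon_L$ from (2.2). Fix $\lambda\in(0,1/4]$ and $\alpha\in(0,1)$. Let CS be the set of $b\in\mathbb R^P$ such that, for every $\ell$,
$$\Big|\sum_{j,k}\phi_{\ell j}^{(k)}\big(\bar Y_j^{(k+1)}-\tfrac12-b^\top A_j^{(k+1)}\big)\Big|\le2N\epsilon_\ell+4\lambda\sum_{j,k}(\phi_{\ell j}^{(k)})^2+\frac2\lambda\log\frac{2L}\alpha.\tag{2.3}$$
Then $\Pr(\beta\in\mathrm{CS})\ge1-\alpha$.

The proof considers two cases. A center with small variance almost never passes the screen. In any other center, the characteristic function of the interim mean is exponentially small on the band. Part (b) then follows from a product martingale.

Every quantity in (2.3) is known to the analyst. A poor choice of $s$ can widen the set but cannot reduce its coverage below $1-\alpha$. Checking whether $0\in\mathrm{CS}$ tests the hypothesis of no intervention effect.

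### 2.2 Consistency and asymptotic normality of $\hat\beta$

Let $Z_j^{(k)}$ be $\bar Y_j^{(k)}$ minus a bounded offset known before the stage $k$ outcomes. Subtracting the presumed effect of the current package makes $Z_j^{(k)}$ an estimate of the current center effect. Write $x_+^0=\mathbb 1[x>0]$ and $x_+^1=\max(x,0)$.

**Assumption 3 (Recommendation and Adherence).** $A_j^{(k+1)}=g(Z_j^{(k)})+D_j^{(k)}$, where the deviations $D_j^{(k)}$ are uniformly bounded and $\mathcal G_k$-measurable. For $r=0$ or $r=1$, the rule is a fixed function
$$g(z)=\sum_{\ell=1}^L\Delta_\ell\,(z-c_\ell)_+^r+g_0(z).$$
The points $c_\ell$ are distinct, the vectors $\Delta_\ell$ span $\mathbb R^P$, and the $r$th derivative of $g_0$ is Lipschitz.

Thus $r=0$ describes jumps and $r=1$ describes kinks. The deviations may be confounded.

**Assumption 4 (Sample Sizes).** $N\to\infty$, $m/\log N\to\infty$ and $\log m=o(\log N)$.

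Fix working standard deviations $s_\ell>0$, with screens $B_\ell$. Put
$$\Omega=\sqrt{m\log N},\qquad \omega_\ell=\Omega/s_\ell,\qquad a_N=N^{1/2}\,\Omega^{-r-1/2}.$$

**Assumption 5 (Support).** There is a constant $C$ such that $E\,\mathbb P_N\mathbb 1[Z\in I]\le C(|I|+1/\Omega)$ for all intervals $I$. There are constants $p_\ell>0$ such that, for each fixed bounded interval $I$,
$$\omega_\ell\,\mathbb P_N\big\{B_\ell\,\mathbb 1[\omega_\ell(Z-c_\ell)\in I]\big\}\overset P\to p_\ell|I|.$$

Assumption 5 concerns observed variables only. It says that screened interim means have density $p_\ell$ near $c_\ell$.

*Remark 2.* A *binary two-stage trial with density $f$* has $K=2$, i.i.d. centers, zero offsets and Bernoulli stage 1 outcomes whose success probability has density $f$. Suppose Assumption 4 holds, $f$ is continuous and positive on $[0,1]$, and $c_\ell\in(0,1)$. Then Assumption 5 holds for every $\delta$, with $p_\ell=f(c_\ell)$ and $s_\ell^2=c_\ell(1-c_\ell)$; see Appendix B.

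Choose an even smooth function $0\le\chi\le1$ that is supported on $1+4\delta\le|t|\le2/\delta$ and equals 1 on $1+5\delta\le|t|\le1/\delta$. Define
$$\psi(x)=\frac{\int\chi(t)(\mathrm it)^{-r-1}e^{\mathrm itx}\,dt}{\int\chi(t)|t|^{-r-1}\,dt},\qquad\phi_\ell=B_\ell\,\psi\{\omega_\ell(Z-c_\ell)\}.\tag{2.4}$$
Let $\hat\beta$ be the two-stage least squares coefficient of $\bar Y_j^{(k+1)}-\frac12$ on $A_j^{(k+1)}$, with instruments $\phi_1,\dots,\phi_L$ and no intercept. For $\tau>0$, put
$$\mathcal I=\frac1{(2r+1)\pi\tau^2}\sum_{\ell=1}^Lp_\ell\,s_\ell^{2r+1}\Delta_\ell\Delta_\ell^\top.\tag{2.5}$$

**Theorem 2 (Rate and Asymptotic Normality).** Consider any sequence of trials satisfying Assumptions 1–5.

(a) $\hat\beta-\beta=O_P(1/a_N)$. With the instruments (2.4) and $\lambda=\sqrt{\Omega/N}$, the diameter of CS is $O_P(1/a_N)$.

(b) Suppose also that $K=2$, the centers are i.i.d., and $E(V^2\mid\mathcal H_1)\le\tau^2$. There are matrices $\Sigma_N$ such that the bounded Lipschitz distance between the law of $a_N(\hat\beta-\beta)$ and $\mathcal N(0,\Sigma_N)$ tends to 0, and
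$$\Sigma_N\preceq\{e_\delta^{-1}+o(1)\}\,\mathcal I^{-1},\qquad e_\delta=(1+5\delta)^{-2r-1}-\delta^{2r+1}.$$
The sandwich variance estimator, multiplied by $a_N^2$, equals $\Sigma_N+o_P(1)$.

Part (a) allows a fixed number of centers and a growing number of stages. In part (b), $e_\delta\to1$ as $\delta\to0$.

The proof expands $g$ around each $c_\ell$. By Theorem 1(a), the polynomial part of the expansion and the confounded deviations are nearly uncorrelated with $\phi_\ell$. Only the jump or kink contributes to the first-stage regression.

### 2.3 Efficiency and limits of identification

The next theorem shows that (2.5) cannot be improved, even when the noise is known to be binomial. A loss is *subconvex* if it is nonnegative and its sublevel sets are closed, convex and symmetric.

**Theorem 3 (Efficiency Bound).** Let $\mathcal P_J(f,\tau)$ consist of the binary two-stage trials with density $f$ that satisfy Assumptions 1 and 2, with $A_j^{(2)}=g(\bar Y_j^{(1)})$ and $E(V^2\mid\mathcal H_1)\le\tau^2$.

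(a) Let $f$ be a polynomial that is positive on $[0,1]$, and let $\tau\in(0,1/2]$. Let $g$ be as in Assumption 3 with all $c_\ell\in(0,1)$, and let Assumption 4 hold. Evaluate (2.5) at $p_\ell=f(c_\ell)$ and $s_\ell^2=c_\ell(1-c_\ell)$. For every bounded continuous subconvex loss $l$,
$$\lim_{J\to\infty}\ \inf_{\tilde\beta}\ \sup_{\mathcal P_J(f,\tau)}E\,l\{a_J(\tilde\beta-\beta)\}=E\,l\{\mathcal N(0,\mathcal I^{-1})\},$$
where the infimum is over all estimators.

(b) Let $f=1$, and let $m\ge1$ and the rule $g$ be arbitrary. All $\beta$ with
$$\max_{0\le s\le m}|\beta^\top g(s/m)|\le\frac{2^{-m-1}}{m+2}$$
are compatible with a single distribution of the observed data in $\mathcal P_J(1,2)$. If $g$ is affine, the right side can be replaced by $1/9$.

The proof constructs a confounder that imitates a polynomial in the interim mean. The confounder needed for degree $d=o(m)$ is larger by a factor of roughly $\exp\{d^2/(2m)\}$. An effect of size about $J^{-1/2}$ can therefore be imitated up to degree $\sqrt{m\log J}$. The information (2.5) comes from what is left of $g$.

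By part (b), an error of $J^{-1/2+o(1)}$ requires $m\ge\{\frac12-o(1)\}\log_2J$ for any fixed bounded rule. With an affine rule, the effect can remain unidentified at every $m$.

### 2.4 Extension to arbitrary integer dose rules

Assumption 3 keeps the jumps of the rule a fixed distance apart. For binary outcomes and one integer dose, no such structure is needed. The rule may change with $m$, have any number of steps and fail to be monotone.

Let $S=m\bar Y^{(1)}$, let $p$ be the center's success probability, and put
$$\mathcal O=E\,\mathrm{Var}\{g(S)\mid p\}.$$
An analyst who observed $p$ would still face a worst-case error of order at least $(J\mathcal O)^{-1/2}$; see Appendix D.

**Theorem 4 (Cost of an Unobserved Confounder).** Fix an integer $\bar a\ge1$, a constant $\eta\in(0,1/2)$ and a positive Lipschitz density $f$ on $[0,1]$. Consider binary two-stage trials with density $f$ that satisfy Assumptions 1 and 2, with $m/\log J\to\infty$ and $m/J\to0$. Let $A^{(2)}=g(S)+D$, with $D$ uniformly bounded and $\mathcal G_1$-measurable. Here $g:\{0,\dots,m\}\to\{0,\dots,\bar a\}$ is any known nonconstant function that is constant on $[0,\eta m]$ and on $[(1-\eta)m,m]$.

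There is an instrumental variable estimator $\tilde\beta$, depending only on $g$, $\eta$ and the data, such that
$$\tilde\beta-\beta=O_P\big\{(\log J)^{1/4}(J\mathcal O)^{-1/2}\big\},$$
uniformly over these rules and trials.

The instrument is the high-frequency part of the rule. The main step shows that a bounded integer-valued function cannot have all of its variation at low frequencies. This principle is due to Bourgain (2002) for Boolean functions, and the use of subadditivity to prove it follows Kindler and O'Donnell (2012).

For $g(S)=\mathbb 1[S>m/2]$, $\mathcal O$ has order $m^{-1/2}$. Theorem 3(a) then shows that the factor $(\log J)^{1/4}$ is necessary.

## 3 Illustrative Example: The LAGO Rule with a Linear Cost Function

Let component $q$ have unit cost $C_q>0$, range $[0,\bar x_q]$ and presumed effect $b_q>0$. The presumed effects need not be correct. Order the components so that $C_q/b_q$ is strictly increasing. With $Z=\bar Y_j^{(k)}-b^\top A_j^{(k)}$ and outcome goal $\theta$, the recommendation solves
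$$\min_x\sum_qC_qx_q\quad\text{subject to}\quad Z+b^\top x\ge\theta,\quad0\le x_q\le\bar x_q.$$
If the goal is out of reach, every component is set to its upper limit.

Put $c_1=\theta$ and $c_{q+1}=c_q-b_q\bar x_q$. The solution fills the components in order:
$$g_q(z)=\{(c_q-z)_+-(c_{q+1}-z)_+\}/b_q.$$
Assumption 3 holds with $r=1$. Writing $\mathbf e_q$ for the unit vectors, the changes in slope are
$$\Delta_1=\frac{\mathbf e_1}{b_1},\qquad\Delta_q=\frac{\mathbf e_q}{b_q}-\frac{\mathbf e_{q-1}}{b_{q-1}}\quad(2\le q\le P),\qquad\Delta_{P+1}=-\frac{\mathbf e_P}{b_P}.$$
These vectors span $\mathbb R^P$. Under the remaining assumptions, one scalar interim mean therefore supplies instruments for all $P$ components.

For one component in the setting of Theorem 3(a), the minimax variance is
$$\frac{3\pi\tau^2b_1^2\,(m\log J)^{3/2}}{J\sum_{\ell=1}^2f(c_\ell)\{c_\ell(1-c_\ell)\}^{3/2}}.$$
If the dose is rounded to whole units, with steps at $c_1',\dots,c_L'\in(0,1)$, it becomes
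$$\frac{\pi\tau^2\,(m\log J)^{1/2}}{J\sum_{\ell=1}^Lf(c_\ell')\{c_\ell'(1-c_\ell')\}^{1/2}}.$$
Rounding thus reduces the variance by a factor of order $m\log J$. Removing the dose limits makes the rule affine, and Theorem 3(b) applies.

## 4 Discussion

Tailoring packages to interim results creates confounding by indication. When the rule has jumps or kinks, the same tailoring provides the means to remove that confounding, including the part due to unmeasured characteristics that change over time.

This protection has a price. Fixed center effects give precise estimates from a few large centers. The present method needs many interim means, and its variance grows with $m$ because a more precise interim mean contains less noise. With three centers and two stages, the set in Theorem 1 is valid but uninformative. Theorem 3 shows that the asymptotic price is unavoidable in the model considered. No simulations are reported, so the accuracy of the normal approximation at realistic sample sizes has not been assessed.

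Assumption 2 fails if centers react to their realized interim results with unrecorded co-interventions. Theorem 1 permits any adaptation rule, but Theorems 2–4 treat a given rule applied to the center's own interim mean. They do not cover a single recommendation shared by all centers, or coefficients re-estimated from the current stage. The limits in Theorem 3 apply when all participants enter the interim mean. If one is left out, the difference between the interim mean and that participant's outcome has conditional mean exactly zero, in the spirit of Borusyak and Hull (2023).

Open questions include nonlinear link functions and the exact efficiency bound when $m$ is proportional to $\log N$.

# Supplementary Materials

**Summary.** Appendices A, B, C and D prove Theorems 1, 2, 3 and 4. The letters $c$ and $C$ denote positive constants that do not depend on the sample sizes.

## A Proof of Validity Theorem 1

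**Part (a).** Condition on $\mathcal G_k$. Let $\sigma^2$ and $\hat F$ be the variance and characteristic function of $F_j^{(k)}$. Since $B$ depends only on the first $m'$ outcomes, Assumption 1 gives
$$|E(Be^{\mathrm i\xi\bar Y}\mid\mathcal G_k)|\le\Pr(B=1\mid\mathcal G_k)\,|\hat F(\xi/m)|^{m-m'}.\tag{A.1}$$

Suppose $\sigma^2<(1-2\delta)s^2$. The statistic $\hat\sigma^2$ averages $m'/2$ independent variables in $[0,1/2]$ with mean $\sigma^2$. Hoeffding's inequality bounds the first factor in (A.1) by $\exp(-4m'\delta^2s^4)\le\exp(-4\delta^3s^4m)$.

Suppose instead that $\sigma^2\ge(1-2\delta)s^2$. From $1-\cos x\ge x^2/2-x^4/24$ and $|Y_1-Y_2|\le1$,
$$|\hat F(t)|^2=E\cos\{t(Y_1-Y_2)\}\le\exp\{-\sigma^2t^2(1-t^2/12)\}.$$
The function $t^2(1-t^2/12)$ increases on $[0,1]$. For $\omega\le|\xi|\le m$, the second factor in (A.1) is therefore at most the second term of (2.2).

Integrating against $\nu$ gives $|E(\phi\mid\mathcal G_k)|\le\epsilon$. By Assumption 2, $E(\phi V\mid\mathcal G_k)=U\,E(\phi\mid\mathcal G_k)$, and $|U|\le2$.

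**Part (b).** We use a product of the kind familiar from testing by betting (Waudby-Smith and Ramdas, 2024). Fix $\ell$ and a sign, and put
$$R_k=\prod_j\big(1\pm\lambda\phi_{\ell j}^{(k)}V_j^{(k)}\big).$$
This variable is positive and $\mathcal H_{k+1}$-measurable. Condition first on $\mathcal H_k$ and then on $\mathcal G_k$. The independence in Assumptions 2 and 1 gives
$$E(R_k\mid\mathcal G_k)=\prod_j\big\{1\pm\lambda U_j^{(k)}E(\phi_{\ell j}^{(k)}\mid\mathcal G_k)\big\}\le e^{2J\lambda\epsilon_\ell}.$$

Because $\mathcal H_{k+1}\subset\mathcal G_{k+2}$, this bound can be iterated over odd $k$, and separately over even $k$. The Cauchy–Schwarz inequality then gives $E\prod_kR_k^{1/2}\le e^{N\lambda\epsilon_\ell}$. By Markov's inequality, outside an event of probability at most $\alpha/(2L)$,
$$\sum_k\log R_k\le2N\lambda\epsilon_\ell+2\log(2L/\alpha).$$
For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2$. The left side is therefore at least $\pm\lambda\sum\phi_\ell V-4\lambda^2\sum\phi_\ell^2$. Divide by $\lambda$ and take a union bound over signs and instruments. This gives (2.3) at $b=\beta$. $\square$

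## B Proof of Rate and Asymptotic Normality Theorem 2

**Step 1: bias.** By Assumption 4, $\Omega=o(m)$ and $\Omega=N^{o(1)}$. For large $N$, the variable $\phi_\ell$ is thus a noise instrument with lower frequency $(1+4\delta)\omega_\ell$. For $\delta\le1/10$,
$$(1-2\delta)(1-\delta)(1+4\delta)^2\ge(1-3\delta)(1+8\delta)>1+2\delta.$$
Hence (2.2) gives $\epsilon_\ell\le N^{-1/2-\delta}$ for large $N$.

The function $\psi$ is real and rapidly decreasing. The Fourier transform of $x\psi(x)$ is supported in the same band as that of $\psi$. So $\omega_\ell(Z-c_\ell)\phi_\ell$ is a constant multiple of a noise instrument as well.

**Step 2: local averages.** Let $u$ be continuous except possibly at 0, with $|u(x)|\le C(1+|x|)^{-2}$. Then
$$E\,\mathbb P_N|u\{\omega_\ell(Z-c_\ell)\}|=O(1/\Omega),\qquad\omega_\ell\,\mathbb P_N\big[B_\ell\,u\{\omega_\ell(Z-c_\ell)\}\big]\overset P\to p_\ell\int u.\tag{B.1}$$
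For the first claim, sum the first bound in Assumption 5 over intervals of length $1/\omega_\ell$. The same sum shows that arguments outside $[-T,T]$ contribute $O(1/T)$ in expectation to the second expression. On $[-T,T]$, bracket $u$ by step functions and apply the second part of Assumption 5.

Next, let $\Gamma_j^{(k)}$ be uniformly bounded and $\mathcal G_k$-measurable. After centering given $\mathcal G_k$, the terms $\Gamma_j^{(k)}\phi_{\ell j}^{(k)}$ are uncorrelated across $(j,k)$. Step 1 and (B.1) give
$$\mathbb P_N(\Gamma\phi_\ell)=O_P\{(N\Omega)^{-1/2}\}.\tag{B.2}$$
The same bound holds with $\omega_\ell(Z-c_\ell)\phi_\ell$ in place of $\phi_\ell$.

**Step 3: the first-stage regression.** Write $\phi=(\phi_1,\dots,\phi_L)^\top$, and let $A$ denote the next stage's package. By Assumption 3, on the bounded range of $Z$,
$$g(z)=\Delta_\ell(z-c_\ell)_+^r+q_\ell(z-c_\ell)+O(|z-c_\ell|^{r+1}),$$
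where $q_\ell$ is a polynomial of degree at most $r$.

By (B.2), the polynomial and the deviation $D$ contribute $o_P(\Omega^{-r-1})$ to $\mathbb P_N(\phi_\ell A)$. By (B.1), the remainder contributes $O_P(\Omega^{-r-2})$. Applying (B.1) to $\psi(x)x_+^r$ gives
$$\Omega^{r+1}\,\mathbb P_N(\phi A^\top)\overset P\to M,\qquad\text{row }\ell\text{ of }M=p_\ell s_\ell^{r+1}\Big(\int\psi(x)x_+^r\,dx\Big)\Delta_\ell^\top.$$
Because the $c_\ell$ are distinct, $|\phi_\ell\phi_{\ell'}|=O(\Omega^{-2})$ for $\ell\ne\ell'$. Therefore
$$\Omega\,\mathbb P_N(\phi\phi^\top)\overset P\to Q=\mathrm{diag}\Big(p_\ell s_\ell\int\psi^2\Big).$$

The matrix $M^\top Q^{-1}M$ does not depend on the scale of $\psi$. To compute it, take the Fourier transform of $\psi$ to be $\chi(t)(\mathrm it)^{-r-1}$. Integrating by parts $r+1$ times, and using Plancherel's identity,
$$\int\psi(x)x_+^r\,dx=\frac1{2\pi}\int\frac{\chi(t)}{t^{2r+2}}\,dt,\qquad\int\psi^2=\frac1{2\pi}\int\frac{\chi(t)^2}{t^{2r+2}}\,dt.$$
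The first integral is at least $e_\delta/\{(2r+1)\pi\}$. It is also at least the second, since $\chi^2\le\chi$. Hence
$$M^\top Q^{-1}M\succeq e_\delta\tau^2\,\mathcal I.\tag{B.3}$$
In particular, $M$ has full column rank.

**Step 4: part (a).** With $\lambda=\sqrt{\Omega/N}$, the right side of (2.3) is $O_P(\sqrt{N/\Omega})$. Any two points $b,b'$ of CS therefore satisfy
$$\|\mathbb P_N(\phi A^\top)(b-b')\|=O_P\{(N\Omega)^{-1/2}\},$$
uniformly. By Step 3, the diameter of CS is $O_P(1/a_N)$.

Theorem 1(b) holds for every $\alpha$, so $\zeta_N=\sqrt{N\Omega}\,\mathbb P_N(\phi V)$ is $O_P(1)$. The formula for two-stage least squares gives
$$a_N(\hat\beta-\beta)=\Xi\,\zeta_N+o_P(1),\qquad\Xi=(M^\top Q^{-1}M)^{-1}M^\top Q^{-1}.$$

**Step 5: part (b).** Now $\zeta_N$ is a sum of i.i.d. terms bounded by $C\sqrt{\Omega/N}\to0$. Its mean tends to 0 by Theorem 1(a) and Step 1. Its covariance is $W_N+o(1)$, where
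$$W_N=\Omega\,E(\phi\phi^\top V^2)\preceq\tau^2\,\Omega\,E(\phi\phi^\top)\to\tau^2Q.$$
The last limit follows from Step 3, because the entries of $\Omega\,\mathbb P_N(\phi\phi^\top)$ have variance $O(\Omega/N)$.

The Lindeberg theorem applies along every subsequence on which $W_N$ converges. This proves the normal approximation with $\Sigma_N=\Xi W_N\Xi^\top$, and (B.3) gives the bound on $\Sigma_N$. Finally, $\Omega\,\mathbb P_N(\phi\phi^\top V^2)-W_N\overset P\to0$ by the same variance bound. Replacing $V$ by the residual changes it by $O_P(1/a_N)$ uniformly, so the sandwich estimator is consistent. $\square$

**Verification of Remark 2.** For $S=m\bar Y^{(1)}$,
$$w(s):=(m+1)\Pr(S=s)=Ef(\Theta_s),\qquad\Theta_s\sim\mathrm{Beta}(s+1,m-s+1).\tag{B.4}$$
Thus $w(s)-f(s/m)\to0$ uniformly in $s$.

Given $S=s$, the outcomes are in uniformly random order. So $\hat\sigma^2$ has conditional mean $s(m-s)/\{m(m-1)\}$ and conditional variance $O(1/m)$. It follows that $\Pr(B_\ell=1\mid S=s)\to1$ whenever $s/m\to c_\ell$.

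Since $\Omega=o(m)$, counting lattice points gives the first bound in Assumption 5 and the limit of the expectation in the second. The variance of the second expression is $O(\Omega/J)\to0$. $\square$

## C Proof of Efficiency Bound Theorem 3

### C.1 Confounders that imitate polynomials

**Lemma C.1.** Let $p$ have density $f$, a polynomial of degree $d_0$ that is positive on $[0,1]$. Let $S\mid p\sim\mathrm{Bin}(m,p)$. If $G$ is a polynomial of degree at most $d-d_0$, with $d\le m$, there is a function $v$ such that $E\{v(p)\mid S\}=G(S/m)$ and
$$\sup|v|\le\frac{\max f}{\min f}\,\frac{d+1}{\mu_d}\,\max_s|G(s/m)|,\qquad\mu_d^2=\prod_{i=1}^d\frac{m+1-i}{m+1+i}.$$

*Proof.* Define $(\mathcal Tq)(s)=Eq(\Theta_s)$. This maps $L^2[0,1]$ to $L^2$ of the uniform distribution on $\{0,\dots,m\}$. Its adjoint takes expectations under $\mathrm{Bin}(m,p)$. We have
$$\mathcal Tp^n=\frac{(s+1)\cdots(s+n)}{(m+2)\cdots(m+n+1)},\qquad\mathcal T^*\{s(s-1)\cdots(s-n+1)\}=m(m-1)\cdots(m-n+1)\,p^n.$$
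So $\mathcal T$ is a bijection between the two spaces of polynomials of degree at most $d$. On the first space, $\mathcal T^*\mathcal T$ is self-adjoint and triangular, with diagonal $1=\mu_0^2\ge\dots\ge\mu_d^2$. These are the eigenvalues of the Bernstein–Durrmeyer operator (Derriennic, 1981). Hence $\|\mathcal Tq\|_2\ge\mu_d\|q\|_2$. Expansion in Legendre polynomials also gives $\sup|q|\le(d+1)\|q\|_2$.

Choose $q$ of degree at most $d$ with $(\mathcal Tq)(s)=G(s/m)(\mathcal Tf)(s)$, and put $v=q/f$. Bayes' formula gives $E\{v(p)\mid S=s\}=(\mathcal Tq)(s)/(\mathcal Tf)(s)$. The two inequalities above give the bound. $\square$

We use the following family of trials. Take $\tau_0\in(0,1/2]$, an effect $\beta$ and a function $u$ with $|\beta^\top A+u(p)|\le\tau_0$. After stage 1, each center independently draws a sign $\varsigma$ with
$$\Pr(\varsigma=\pm1\mid\mathcal H_1)=\tfrac12\big[1\pm\{\beta^\top A+u(p)\}/\tau_0\big].\tag{C.1}$$
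Its stage 2 outcomes are i.i.d. Bernoulli with probability $\frac12+\tau_0\varsigma$. Then $E(V\mid\mathcal H_1)=u(p)$, so Assumptions 1 and 2 hold whenever $|\beta^\top A|\le1$.

For a lower bound we may reveal $\varsigma$. The stage 2 outcomes then carry no further information. Given only the stage 1 outcomes, (C.1) holds with $u(p)$ replaced by $E\{u(p)\mid S\}$.

### C.2 Part (b)

On the grid $\{s/m\}$, the function $\beta^\top g$ agrees with a polynomial $G$ of degree at most $m$. Take $v$ from Lemma C.1, $u=-v$ and $\tau_0=1/2$. Then $\varsigma$ is a fair sign independent of the stage 1 outcomes, whatever the value of $\beta$.

The construction is allowed if $\max_s|G(s/m)|\,\{1+(d+1)/\mu_d\}\le1/2$. For $d=m$, we have $\mu_m^{-2}=\binom{2m+1}m\le4^m$, so the first stated bound suffices. For affine $g$, take $d=1$. Then $\mu_1^{-2}\le3$, and $(1+2\sqrt3)/9<1/2$. $\square$

### C.3 Part (a)

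Theorem 2(b) and Remark 2 apply along every sequence of trials in $\mathcal P_J(f,\tau)$. Anderson's lemma, followed by $\delta\to0$, bounds the upper limit of the minimax risk by the stated value. It remains to prove the lower bound.

**Step 1: a polynomial approximation of $g$.** Choose an even smooth function $0\le\varphi\le1$ that is supported on $[-1,1]$ and equals 1 on $[-1+\delta,1-\delta]$. Put
$$\mathcal K(x)=\frac1{2\pi}\int\varphi(t)e^{\mathrm itx}\,dt,\qquad\kappa=(1-\delta)\Omega.$$
The kernel $\mathcal K$ is rapidly decreasing, and convolution with it reproduces polynomials.

Write $z=(1-\cos\vartheta)/2$ and $\tilde g(\vartheta)=g(z)$. The convolution of $\tilde g$ with $\kappa\mathcal K(\kappa\,\cdot)$ is an even trigonometric polynomial of degree at most $\kappa$. It is therefore a polynomial $G(z)$ of degree at most $\kappa$, with $\sup_{[0,1]}\|G\|\le C$.

Let $\vartheta_\ell\in(0,\pi)$ correspond to $c_\ell$. At that point $dz/d\vartheta=s_\ell$. Hence
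$$\tilde g(\vartheta)-\sum_\ell s_\ell^r\Delta_\ell(\vartheta-\vartheta_\ell)_+^r$$
has a Lipschitz $r$th derivative on a neighborhood of $[0,\pi]$, and it grows at most linearly. Taylor's formula gives, uniformly on $[0,\pi]$,
$$R(z):=g(z)-G(z)=\kappa^{-r}\sum_\ell s_\ell^r\Delta_\ell\,\rho\{\kappa(\vartheta-\vartheta_\ell)\}+O(\kappa^{-r-1}),$$
where $\rho=x_+^r-\mathcal K*x_+^r$.

The function $\rho$ is rapidly decreasing and has Fourier transform $\{1-\varphi(t)\}(\mathrm it)^{-r-1}$. By Plancherel's identity,
$$1\le(2r+1)\pi\int\rho^2\le(1-\delta)^{-2r-1}.$$
Since $\kappa=o(m)$, (B.4) and Riemann summation give
$$\Omega^{2r+1}E\{R(S/m)R(S/m)^\top\}\to\frac{\int\rho^2}{(1-\delta)^{2r+1}}\sum_\ell f(c_\ell)s_\ell^{2r+1}\Delta_\ell\Delta_\ell^\top=b_\delta\tau^2\mathcal I,\tag{C.2}$$
where $1\le b_\delta\le(1-\delta)^{-4r-2}$.

**Step 2: the confounder.** Apply Lemma C.1 to each coordinate of $G$, with $d=\lfloor\kappa\rfloor+d_0$. Since $d\to\infty$ and $d=o(m)$,
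$$\log\mu_d^{-1}=\sum_{i=1}^d\operatorname{artanh}\frac i{m+1}=\{1+o(1)\}\,\frac{(1-\delta)^2}2\log J.$$
Also $d=J^{o(1)}$ and $a_J=J^{1/2-o(1)}$. The resulting vector function $v$ therefore satisfies $\sup\|v\|=o(a_J)$.

Fix $\tau_0<\tau$. For fixed $h\in\mathbb R^P$, take $\beta=h/a_J$ and $u=-\beta^\top v$ in (C.1). Both $\beta^\top A$ and $u$ tend to 0 uniformly, and $E(V^2\mid\mathcal H_1)=\tau_0^2+o(1)$ uniformly. These trials belong to $\mathcal P_J(f,\tau)$ for large $J$.

**Step 3: local asymptotic normality.** With $R_j=R(S_j/m)$, the log likelihood ratio of $h$ against 0 is
$$\sum_j\log\Big(1+\frac{\varsigma_j\,h^\top R_j}{\tau_0a_J}\Big).$$
Under $h=0$, the $\varsigma_j$ are fair signs independent of the $R_j$. The summands tend to 0 uniformly, and $J/a_J^2=\Omega^{2r+1}$. A Taylor expansion, (C.2) and the Lindeberg theorem show that the family is locally asymptotically normal. Its information is $\mathcal I'=b_\delta(\tau/\tau_0)^2\mathcal I$.

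We now use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For such a family and any estimators $\hat h_J$, it gives
$$\sup_{\mathcal A\text{ finite}}\ \liminf_J\ \max_{h\in\mathcal A}E_h\,l(\hat h_J-h)\ge E\,l\{\mathcal N(0,\mathcal I'^{-1})\}.$$
Letting $\delta\to0$ and $\tau_0\uparrow\tau$ completes the proof. $\square$

## D Proof of Theorem 4

All constants below are uniform in $g$.

**Step 1: the instrument.** Extend $g$ to $\mathbb Z$ by its end values. Take $\delta=1/10$, with $\varphi$ and $\mathcal K$ as in Appendix C.3. Put $t_0=C_0\sqrt{(\log J)/m}$, where $C_0$ depends only on $\eta$ and is chosen in Step 3. Then $t_0\to0$ and $mt_0\to\infty$.

The sequence $K_0(y)=t_0\mathcal K(t_0y)$ has Fourier series $\varphi(t/t_0)$ on $[-\pi,\pi]$. Define
$$Hg(s)=\sum_yK_0(y)\{g(s)-g(s-y)\}.$$
This operator is symmetric and has Fourier multiplier $1-\varphi(t/t_0)$. Its square has the same form, with a kernel $K_1$ built from $1-(1-\varphi)^2$. For $i=0,1$ and every $q$,
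$$\sum_y|K_i(y)|(1+t_0|y|)^q\le C_q.\tag{D.1}$$
Let $B$ be the screen with working variance $\eta/4$. Put
$$\phi=B\cdot H^2g(S),\qquad\tilde\beta=\frac{\sum_j\phi_j(\bar Y_j^{(2)}-\frac12)}{\sum_j\phi_jA_j^{(2)}}.$$

**Step 2: integer-valued rules have high frequencies.** Put
$$n=\lfloor1/t_0\rfloor,\qquad\Lambda(y)=\sum_s|g(s+y)-g(s)|,\qquad\Lambda^*=\max_{|y|\le n}\Lambda(y).$$
Then $1\le\Lambda^*\le Cm$. The function $\Lambda$ is even and subadditive, so $\Lambda(y)\le(1+|y|/n)\Lambda^*$. With (D.1), this gives
$$\|Hg\|_1+\|H^2g\|_1\le C\Lambda^*.\tag{D.2}$$
We claim that, for large $J$,
$$\Lambda^*\le80\,\bar a\,\|Hg\|_2^2.\tag{D.3}$$

Since $g$ takes values in $\{0,\dots,\bar a\}$,
$$\Lambda(y)\le\|g(\cdot+y)-g\|_2^2\le\bar a\Lambda(y).$$
Let $\hat g(t)$ be the Fourier series of the finitely supported sequence $g(\cdot+1)-g$, divided by $e^{\mathrm it}-1$. Then $g(\cdot+y)-g$ has Fourier series $(e^{\mathrm iyt}-1)\hat g(t)$, and $Hg$ has Fourier series $\{1-\varphi(t/t_0)\}\hat g(t)$.

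Put $T=10\bar a$, suppose $n\ge T$, and let $1\le y\le\lceil n/T\rceil\le2n/T$. For $|t|\le t_0$ we have $n|t|\le1$, and therefore
$$|e^{\mathrm iyt}-1|^2\le5T^{-2}|e^{\mathrm int}-1|^2.$$
For $|t|>t_0$, the multiplier of $H$ equals 1. Splitting Plancherel's integral at $t_0$ gives
$$\Lambda(y)\le5T^{-2}\bar a\Lambda^*+4\|Hg\|_2^2.$$
Every positive integer up to $n$ is a sum of at most $T$ such values of $y$. Hence $\Lambda^*\le\frac12\Lambda^*+4T\|Hg\|_2^2$, which is (D.3).

Write $\iota=\|Hg\|_2^2/m$. By (D.3), $\iota\ge c/m$, so $J\iota\to\infty$.

**Step 3: bias and variance.** The Fourier series of $H^2g$ vanishes on $|t|\le0.9t_0$, and it is bounded by $Cm$ by (D.2). A Bernoulli distribution with variance $\sigma^2$ satisfies
$$|\hat F(t)|^2=1-4\sigma^2\sin^2(t/2)\le\exp(-4\sigma^2t^2/\pi^2),\qquad|t|\le\pi.$$
Apply (A.1) with the two cases of Appendix A. For $C_0$ large enough and $J$ large,
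$$|E(\phi\mid\mathcal G_1)|\le Cm\big(e^{-cm}+e^{-cmt_0^2}\big)\le J^{-2}.\tag{D.4}$$
By (B.4) and $\|H^2g\|_2\le\|Hg\|_2$, we also have $E\phi^2\le C\iota$.

**Step 4: strength of the instrument.** Extend $w$ in (B.4) to $\mathbb Z$ by its end values. Then $\min f\le w\le\max f$. The variables $\Theta_s$ increase stochastically in $s$, and consecutive means differ by $1/(m+2)$. Hence $|w(s+1)-w(s)|\le C/m$.

Let $I=[\eta m/2,(1-\eta/2)m]$. For $s\in I$, we have $(s/m)(1-s/m)\ge3\eta/8$. The conditional moments following (B.4) then give $\Pr(B=0\mid S=s)\to0$ uniformly on $I$.

For $s\notin I$, the inequality $g(s)\ne g(s-y)$ forces $|y|\ge\eta m/2$. By (D.1),
$$\sum_{s\notin I}|H^2g(s)|\le\sum_{|y|\ge\eta m/2}|K_1(y)|\Lambda(y)=o(\Lambda^*).$$
These two facts, (D.2) and the symmetry of $H$ give
$$(m+1)E\{\phi\,g(S)\}=\sum_{s\in\mathbb Z}w\,g\,H^2g+o(\Lambda^*)=\sum_{s\in\mathbb Z}H(wg)\,Hg+o(\Lambda^*).$$
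Uniformly in $s$,
$$H(wg)(s)-w(s)Hg(s)=\sum_yK_0(y)\{w(s)-w(s-y)\}g(s-y)=O\{1/(mt_0)\}=o(1).$$
By (D.2) and (D.3), it follows that
$$(m+1)E\{\phi\,g(S)\}\ge(\min f)\|Hg\|_2^2-o(\Lambda^*)\ge c\|Hg\|_2^2.$$

By (D.4), $E(\phi D)$ and $E(\phi V)$ are $O(J^{-2})$. Chebyshev's inequality now gives $\mathbb P_N(\phi A)\ge c\iota$ with probability tending to 1, and $\mathbb P_N(\phi V)=O_P(\sqrt{\iota/J})$. Therefore
$$\tilde\beta-\beta=O_P\{(J\iota)^{-1/2}\}.\tag{D.5}$$

**Step 5: comparison with $\mathcal O$.** Let $S'$ be a conditionally independent copy of $S$ given $p$, so that $\mathcal O=\frac12E\{g(S)-g(S')\}^2$. By Hoeffding's inequality, values of $p$ outside $[\eta/2,1-\eta/2]$ contribute at most $Ce^{-cm}$.

Inside that interval, Stirling's formula gives
$$\Pr(S=s\mid p)\le Cm^{-1/2}\exp\{-c(s-mp)^2/m\}.$$
The integral over these $p$ of $\Pr(S=s,S'=s+y\mid p)f(p)$ is therefore at most $Cm^{-3/2}e^{-cy^2/m}$. Hence
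$$\mathcal O\le Cm^{-3/2}\sum_ye^{-cy^2/m}\Big(1+\frac{|y|}n\Big)\Lambda^*+Ce^{-cm}\le C\sqrt{\log J}\;\frac{\Lambda^*}m\le C\sqrt{\log J}\;\iota.$$
Substitution in (D.5) proves Theorem 4. $\square$

**The benchmark with $p$ observed.** The rule differs at some neighboring points $s$ and $s+1$ in $I$. For $p$ within $m^{-1/2}$ of $s/m$, both have probability at least $cm^{-1/2}$. Thus $\mathcal O\ge c/m$, and $J\mathcal O\to\infty$.

In (C.1), take $\tau_0=1/2$, $A=g(S)$ and $u(p)=-\beta E\{g(S)\mid p\}$. With $p$ revealed, the chi-squared divergence from $\beta=0$ is $4\beta^2\mathcal O$ per center. For $\beta=(J\mathcal O)^{-1/2}$, the divergence of the whole sample is at most $e^4-1$. By Le Cam's two-point bound, no estimator has worst-case error of smaller order than $(J\mathcal O)^{-1/2}$. $\square$
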